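\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Contract Scheduling With Highly Erroneous Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contract scheduling turns an algorithm that must know its running time in advance into one that can be interrupted. We consider a deterministic scheduler that may ask $n$ adaptive yes/no queries about the interruption. It must perform as well as possible if at most a given fraction $p<1/2$ of the answers are wrong, and it must have acceleration ratio at most $r$ whatever the answers. For $p\geq 1/3$, the known upper and lower bounds remain far apart even as $n\to\infty$. For the optimal robustness $r=4$, we determine the limit of the best ratio for every $p<1/2$: it equals $2^{1+k/(2k+1)}$, where $k$ is the integer such that $\frac{k}{2k+1}\leq p<\frac{k+1}{2k+3}$. The limit is thus a staircase with jumps at $1/3,2/5,3/7,\ldots$, and it is approached exponentially fast. For $r>4$, we determine the limit whenever $p<2/5$, and for each larger $p<1/2$ whenever $r$ is sufficiently close to 4.
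\end{abstract}

\section{Introduction}

A system that works in real time may be asked for its answer at a moment it does not control. Many algorithms cannot cope with this. A {\em contract algorithm} receives its running time as part of the input, and may have nothing to report if it is stopped early. The standard remedy, due to Russell and Zilberstein~\cite{RZ}, is to run it repeatedly with growing time allowances $x_1<x_2<\cdots$. The sequence $X=(x_i)$ is a {\em schedule}, each run is a {\em contract}, and $x_i$ is its {\em length}. If $\ell(X,T)$ is the length of the longest contract finished by time $T$, then the {\em acceleration ratio} of $X$ is
\[
\sup_T \frac{T}{\ell(X,T)} .
\]
Doubling the length each time gives ratio 4, and this is optimal~\cite{RZ}. Later work treated several processors~\cite{BPZF}, several problem instances~\cite{ZCC}, and both together~\cite{LAH}.

Angelopoulos and Kamali~\cite{AK} asked how much is gained if the scheduler is given the answers to $n$ binary queries about the interruption. Suppose that the ratio must never exceed 4. They proved that the best ratio under correct answers is then exactly $2^{1+1/2^n}$. If a fraction $p$ of the answers may be wrong, they obtained ratio $2^{1+2p+1/n}$, with no matching lower bound. In this paper we find the optimal dependence on $p$ as the number of queries grows.

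\subsection{Our setting: binary predictions with many errors}

An interruption is a time $T\geq 1$. A schedule $X$ {\em $\rho$-serves} $T$ if $T\leq\rho\,\ell(X,T)$, and it is {\em $r$-robust} if it $r$-serves every interruption. We take $4\leq r\leq\infty$, where $r=\infty$ means that no robustness is required.

A {\em query} asks whether $T$ belongs to a given subset of the timeline. A {\em strategy} asks $n$ queries and then selects an $r$-robust schedule. Strategies are deterministic, and we do not restrict their computation. As in~\cite{AAK,AK2}, they are {\em adaptive}: a query may depend on the earlier answers. A strategy is therefore a binary tree of depth $n$ with a schedule at each leaf. (The queries of the error-tolerant schedule of~\cite{AK} are fixed in advance. Our lower bound covers such queries, whereas our upper bounds use adaptivity.)

A strategy has {\em ratio at most $\rho$ with $H$ errors} if the selected schedule $\rho$-serves $T$ whenever at most $H$ answers are wrong for $T$. The bound $H$ is known to the strategy. We write $\opt_r(n,H)$ for the infimum of the achievable ratios, and
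\[
R_r(p)=\lim_{n\to\infty}\opt_r(n,\lceil pn\rceil)
\]
whenever the limit exists.

The known bounds share a common form. Let $c_r\leq b_r$ be the roots of $z^2-rz+r$, with $c_\infty=1$ and $b_\infty=\infty$, and let
\[
F_r(\delta)=\inf\Big\{\frac{d^{1+\delta}}{d-1}\ :\ c_r\leq d\leq b_r,\ 1<d<\infty\Big\}.
\]
In particular $F_4(\delta)=2^{1+\delta}$ and $F_r(0)=c_r$. Without errors, $\opt_r(n,0)=F_r(2^{-n})$. The upper bound, and the lower bound for $r=4$, are in~\cite{AK}; the lower bound for all $r$ is due to Angelopoulos, Ars\'enio and Kamali~\cite{AAK}. With $H$ errors, \cite{AK} achieves $\delta=(2H+1)/n$. The best upper and lower bounds that we know of are those of~\cite{AAK,AK2}, which correspond respectively to
\[
\delta=2^{-n}\Big(1+2^H\sum_{j\leq H}\binom{n-H}{j}\Big)
\qquad\text{and}\qquad
\delta=2^{-n}\sum_{j\leq H}\binom nj .
\]

For $p<1/3$ both quantities tend to 0, so $R_r(p)=c_r$. For $1/3\leq p<1/2$, the second still tends to 0, but the first exceeds $1/2$.\footnote{The discussion in~\cite[Section 4.3.2]{AAK} states that the ratio for $r=\infty$ tends to 1 for error fractions up to $1/2$. The entropy estimate used there requires $H<(n-H)/2$, that is, $p<1/3$. Theorem~\ref{thm:lower} shows that this restriction is necessary.} The value $\delta=1/2$ is already obtained by repeating a single query and following the majority. For $r=4$, these results only confine the limiting ratio to the interval $[2,2\sqrt2]$, throughout the range $1/3\leq p<1/2$.

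\subsection{Results}

For each integer $k\geq0$, let
\[
\theta_k=\frac{k}{2k+1}.
\]
The intervals $[\theta_k,\theta_{k+1})$ partition $[0,1/2)$. Our main result (Theorem~\ref{thm:main}) concerns optimal robustness, and states that
\[
R_4(p)=2^{1+\theta_k}\qquad\text{for all } \theta_k\leq p<\theta_{k+1}.
\]
Thus the term $2p$ in the exponent of~\cite{AK} is replaced by the largest $\theta_k$ that does not exceed $p$, and no strategy does better. The lower bound holds for every $n$, and for fixed $p$ the upper bound converges to it exponentially fast.

The lower bound extends to every robustness (Theorem~\ref{thm:lower}). Let $L_0(r)=c_r$, and for $k\geq1$ let
\begin{equation}\label{eq:L}
L_k(r)=\max\{c_r^{1+\theta_k},\rho_k\},\qquad\text{where $\rho_k>1$ solves }\ \rho^{k+1}(\rho-1)^k=c_r^{2k+1}.
\end{equation}
We show that $\opt_r(n,H)\geq L_k(r)$ whenever $H\geq\theta_kn$. For $r>4$, we prove that $R_r(p)=L_k(r)$ on $[\theta_k,\theta_{k+1})$ in two cases (Theorem~\ref{thm:general}): for every $r$ if $k\leq1$, and for $r$ in an explicit neighborhood of 4, depending on $k$, if $k\geq2$. For instance, $R_\infty(p)\approx1.466$ on all of $[1/3,2/5)$. For $k\geq1$, these matching upper bounds use schedules whose growth rate varies over time. In the remaining cases we show only that the ratio is asymptotically between $L_k(r)$ and $F_r(\theta_k)$.

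The main difficulty is that, with a third of the answers wrong, no strategy can identify even one of three candidates. A scheduler, however, does not need to identify the interruption. It only needs one schedule that serves all the candidates that remain. We prove a general result of this kind (Theorem~\ref{thm:game}): if any $2k+1$ candidates can be divided into two acceptable sets, then an acceptable set of remaining candidates can be forced at every error fraction below $\theta_{k+1}$, given enough queries.

\paragraph{Other related work}
Searching with lies is surveyed in~\cite{Pelc}, and was connected to contract scheduling in~\cite{AAK,AK2}. The threshold $1/3$ for exact identification is due to Berlekamp~\cite{Ber}; see also Spencer and Winkler~\cite{SW}. Our adversary extends the classical one for three candidates to odd cycles. Gupta and Zhang~\cite{GZ} go beyond $1/3$ with a different objective, namely to bound the number of remaining candidates; their adversary also starts by following the majority of an odd set. Weighting candidates by the answers they contradict goes back to~\cite{Ber,RMKWS}, and treating separately a candidate that holds more than half of the weight is familiar from noisy search in graphs~\cite{DTUW}. Our potential function does the same for a whole acceptable set.

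Tradeoffs for untrusted advice were introduced in~\cite{ADJKR}. Randomized schedules with a predicted interruption time were recently studied in~\cite{ZDDPA}. That work also uses a fast growth rate before a distinguished time and a slower one after it, as we do in Lemma~\ref{lem:pair}.

\subsection{Preliminaries}\label{sec:prelim}

We write $t_i=x_1+\cdots+x_i$ for the completion time of contract $i$, and we call $\beta_i=t_i/t_{i-1}$ its {\em growth factor}. Thus $x_i=t_i(1-1/\beta_i)$. For finite $r$, let
\[
\varphi_r(z)=r(1-1/z).
\]
This function is increasing on $(0,\infty)$. Its fixed points are $c_r$ and $b_r$, it exceeds $z$ strictly between them, and it is less than $z$ outside $[c_r,b_r]$. We also have $b_rc_r=r$ and $1/b_r+1/c_r=1$. As $r$ grows, $c_r$ strictly decreases to 1 and $b_r$ strictly increases. Interruptions just before $t_{i+1}$ are $r$-served exactly when $t_{i+1}\leq rx_i$, that is, when
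\begin{equation}\label{eq:robust}
\beta_{i+1}\leq\varphi_r(\beta_i).
\end{equation}

In our constructions we specify a two-sided sequence $(t_i)_{i\in\Z}$ of positive completion times, whose growth factors are all at least some constant greater than 1. Contract $i$ has length $t_i-t_{i-1}$. To obtain a schedule $X$, discard all contracts that precede a longest one completed by time 1. Then discard every contract that is no longer than some earlier remaining one, and run the rest without idle time. No contract is delayed, so $\ell(X,T)\geq t_i-t_{i-1}$ whenever $T\geq\max\{1,t_i\}$. In particular, $X$ is $r$-robust if the two-sided sequence satisfies~\eqref{eq:robust}.

\section{A lower bound from odd cycles}

Our negative result holds for every robustness and every number of queries.

\begin{theorem}\label{thm:lower}
Let $4\leq r\leq\infty$ and $k\geq0$. If $H\geq\theta_kn$, then $\opt_r(n,H)\geq L_k(r)$. In particular, $\opt_4(n,H)\geq2^{1+\theta_k}$.
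\end{theorem}

The plan is to arrange $2k+1$ interruptions in a cycle so that none of the strategy's schedules serves two neighbors well, and then to answer so that two neighbors remain possible. We first need bounds on the growth of robust schedules. Bounds of this type appear in~\cite{ADJKR,AK,AAK}; we include a proof of the form we use.

\begin{lemma}\label{lem:growth}
Let $X$ be $r$-robust, and let $0<a<c_r$. Then $t_{i+1}\geq c_rt_i$ and $t_i\geq ax_i$ for all sufficiently large $i$.
\end{lemma}

\begin{proof}
This is trivial for $r=\infty$. Otherwise, \eqref{eq:robust} holds from some index on. If $\beta_i<c_r$ at such an index, then the later growth factors decrease to a limit $z\in[1,c_r)$ with $z\leq\varphi_r(z)$, which is impossible. This gives the first claim.

Next, \eqref{eq:robust} implies that $\beta_i<r$ for large $i$, and the iterates of $\varphi_r$ starting from $r$ decrease to $b_r$. Since $\varphi_r$ is increasing, $\limsup\beta_i\leq b_r$. Hence $\limsup x_i/t_i\leq1-1/b_r=1/c_r$.
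\end{proof}

\begin{lemma}\label{lem:cycle}
Let $k\geq1$ and $H\geq\theta_kn$, and let $2k+1$ candidates be arranged in a cycle. Any $n$ adaptive queries can be answered so that two adjacent candidates each contradict at most $H$ answers.
\end{lemma}

\begin{proof}
Let $e(v)$ count the answers so far that contradict candidate $v$. As long as all counts are below $H$, give the answer that is correct for the majority of the candidates. This increases the sum of the counts by at most $k$ per query. If the queries run out in this stage, then all counts are at most $H$ and we are done.

Otherwise, after some number $m$ of queries, one count equals $H$ and none exceeds $H$. The other $2k$ candidates form a path, which splits into $k$ adjacent pairs. Their counts sum to at most $km-H$, so some pair $v,v'$ has $e(v)+e(v')\leq m-H/k$.

From now on, if a query has the same correct answer for $v$ and $v'$, give that answer. If not, contradict the one with the smaller count, breaking ties arbitrarily. Each query adds at most 1 to $e(v)+e(v')$, so this sum never exceeds $n-H/k\leq2H$. A count could rise from $H$ to $H+1$ only if the other were at least $H$, and the sum would then exceed $2H$. Hence both counts remain at most $H$.
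\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a strategy and write $c=c_r$. The strategy has finitely many leaves. So for each $0<a<c$ there is a time $T_0\geq1$ such that, in all of its schedules, Lemma~\ref{lem:growth} applies to the last contract completed by $T_0$ and to all later ones. In particular $T_0\geq a\,\ell(X,T_0)$ at every leaf $X$. Letting $a\to c$ proves the case $k=0$.

Let $k\geq1$, and suppose that the strategy has ratio at most $\rho$, where $c<\rho<L_k(r)$. Define
\[
u=\frac{\rho}{a},\qquad v=\max\Big\{\frac{ac}{\rho},\frac{a}{\rho-1}\Big\}.
\]
For $a=c$, the inequality $u^{k+1}<v^k$ is equivalent to $\rho<L_k(r)$, by~\eqref{eq:L}. We can therefore fix $a<c$ such that $u^{k+1}<v^k$, together with the corresponding $T_0$.

We claim that if a schedule of the strategy $\rho$-serves two times $T_0\leq S<T$, then
\begin{equation}\label{eq:window}
T/S\leq u\qquad\text{or}\qquad T/S\geq v.
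\end{equation}
Let $i$ and $j$ be the last contracts completed by $S$ and by $T$. If $i=j$, then $T\leq\rho x_i\leq\rho t_i/a\leq uS$. If $i<j$, we use $t_i\geq ax_i\geq aS/\rho$ in two ways:
\[
T\geq t_{i+1}\geq ct_i\geq\frac{ac}{\rho}S,
\qquad\text{and}\qquad
T\geq t_i+x_j\geq\frac{aS}{\rho}+\frac{T}{\rho}.
\]
Together these give $T\geq vS$, which proves the claim.

Choose $q$ with $u^{1/k}<q<v^{1/(k+1)}$. Since $u>1$, we have $u<q^k<q^{k+1}<v$. Consider the interruptions $T_0q^j$ for $0\leq j\leq2k$, and join index $j$ to index $j+k$ modulo $2k+1$. As $k$ and $2k+1$ are coprime, this is a single cycle. Adjacent interruptions differ by a factor $q^k$ or $q^{k+1}$. By Lemma~\ref{lem:cycle}, some leaf must $\rho$-serve two adjacent interruptions, which contradicts~\eqref{eq:window}.

The last statement follows because $c_4=2$.
\end{proof}

\section{A matching strategy for optimal robustness}

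We now turn to positive results. We first solve an abstract query game, and then apply it to exponential schedules.

\subsection{Confining the remaining candidates}

Let $V$ be a finite nonempty set of candidates. Suppose that some subsets of $V$ are designated as {\em good}, and that every subset of a good set is good. We say that $V$ is {\em $k$-divisible} if every set of at most $2k+1$ candidates is the union of two good sets.

\begin{theorem}\label{thm:game}
Let $V$ be $k$-divisible, and suppose that $\gamma=\theta_{k+1}-H/n$ is positive and $|V|<e^{2\gamma^2n}$. Then one can ask $n$ adaptive queries of the form ``Is the candidate in $Q$?'' so that, whatever the answers, the candidates that contradict at most $H$ answers form a good set.
\end{theorem}

The proof uses weights on the candidates. If a good set carries most of the weight, we ask about that set. If none does, the next lemma provides a query that is nearly balanced.

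\begin{lemma}\label{lem:split}
Let $V$ be $k$-divisible, and let $w$ be a probability distribution on $V$ in which every good set has weight at most $1/2$. Then some $Q\subseteq V$ satisfies $\theta_{k+1}\leq w(Q)\leq1-\theta_{k+1}$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_{k+1}=\frac{k+1}{2k+3}$, and suppose that no set has weight in $[\theta,1-\theta]$. This interval has length $\frac1{2k+3}$. Call a candidate {\em heavy} if its weight exceeds $\frac1{2k+3}$. Any $k+1$ heavy candidates weigh more than $\theta$, hence more than $1-\theta>1/2$. So there are at most $2k+1$ heavy candidates, and they can be partitioned into good sets $I$ and $J$.

Both sets weigh at most $1/2$, hence less than $\theta$. Add the non-heavy candidates to $I$ one at a time. The weight rises from $w(I)<\theta$ to $1-w(J)>1-\theta$ in steps of at most $\frac1{2k+3}$. At some point it lies in $[\theta,1-\theta]$, a contradiction.
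\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
We may assume that $V$ itself is not good. Let $\theta=\theta_{k+1}$ and $\kappa=4\gamma$. A candidate that has contradicted $j$ answers has weight $e^{-\kappa j}$. Define the potential
\begin{equation}\label{eq:potential}
\Phi=\min_{I\text{ good},\ \lambda\geq1}\ \Big(\frac{w(I)}{\lambda}+\lambda\,w(V\setminus I)\Big).
\end{equation}
For fixed $I$, the best choice is $\lambda=\max\{1,\sqrt{w(I)/w(V\setminus I)}\}$. Taking $\lambda=1$ shows that $\Phi\leq w(V)$ at all times. We show that there is always a query after which, for either answer, the potential is at most $\mu\Phi$, where $\mu=1-\theta+\theta e^{-\kappa}$.

Suppose first that some good set weighs more than $w(V)/2$. Then $\Phi<w(V)$, so a minimizing pair $(I,\lambda)$ has $\lambda>1$, and both of its terms in~\eqref{eq:potential} equal $\Phi/2$. We ask about $I$. Either answer multiplies one term by $e^{-\kappa}$ and leaves the other unchanged. The same pair $(I,\lambda)$ then shows that the new potential is at most $\frac{1+e^{-\kappa}}2\Phi\leq\mu\Phi$.

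Otherwise, $\Phi=w(V)$. We ask about the set $Q$ that Lemma~\ref{lem:split} gives for the normalized weights. Either answer contradicts at least a fraction $\theta$ of the weight. The new total weight, and hence the new potential, is at most $\mu\Phi$.

Hoeffding's lemma~\cite{Hoe} for a Bernoulli variable of mean $\theta$ states that $\mu\leq e^{-\kappa\theta+\kappa^2/8}$. Since $\theta n=H+\gamma n$, after $n$ queries we have
\[
\Phi\leq|V|\,e^{-\kappa\theta n+\kappa^2n/8}=|V|\,e^{-2\gamma^2n}e^{-\kappa H}<e^{-\kappa H}.
\]
Let $I$ be a good set that attains the final minimum. Then $w(V\setminus I)\leq\Phi<e^{-\kappa H}$, so every candidate outside $I$ contradicts more than $H$ answers.
\end{proof}

The fraction $\theta_{k+1}$ in this theorem is best possible. Indeed, let the good sets be the independent sets of a graph whose shortest odd cycle has length $2k+3$. Its vertex set is $k$-divisible, and by Lemma~\ref{lem:cycle} no strategy succeeds when $H\geq\theta_{k+1}n$.

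\subsection{Choosing the schedule}

We apply the game to the shifted exponential schedules of~\cite{AK}. The candidates are the positions of the interruption within one period of such a schedule.

\begin{theorem}\label{thm:upper}
Let $4\leq r\leq\infty$ and $k\geq0$. If $\gamma=\theta_{k+1}-H/n>0$ and $e^{2\gamma^2n}>4k+2$, then
\[
\opt_r(n,H)\leq F_r\big(\theta_k+2e^{-2\gamma^2n}\big).
\]
\end{theorem}

\begin{proof}
Fix a finite base $d>1$ in $[c_r,b_r]$. Let $M=(4k+2)m$ be the largest multiple of $4k+2$ that is less than $e^{2\gamma^2n}$. Then $m\geq1$ and $2M\geq e^{2\gamma^2n}$. Partition the positive reals into the cells
\begin{equation}\label{eq:cells}
C_s=\bigcup_{i\in\Z}\big[d^{\,i+s/M},d^{\,i+(s+1)/M}\big),\qquad s\in\Z_M.
\end{equation}
Let $V=\Z_M$. A query about a subset of $V$ asks whether $T$ lies in the union of the corresponding cells. Call a set good if it is contained in $\{a,a+1,\ldots,a+2km\}$ for some $a\in\Z_M$.

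We check that $V$ is $k$-divisible. Reduce a nonempty set of at most $2k+1$ candidates modulo $M/2=(2k+1)m$. One of the cyclic gaps between the resulting residues has length at least $m$. So they all lie in $\{a,\ldots,a+2km\}$ modulo $M/2$, for some $a$. The original candidates are then covered by the two good sets that start at $a$ and at $a+M/2$.

By Theorem~\ref{thm:game}, the queries yield an $a$ such that $T\in C_a\cup\cdots\cup C_{a+2km}$ if at most $H$ answers are wrong. We select the schedule given by $t_i=d^{\,i+a/M}$. It is $r$-robust because $d\in[c_r,b_r]$. Let $\delta=(2km+1)/M=\theta_k+1/M$. If at most $H$ answers are wrong, then $t_i\leq T<d^{\delta}t_i$ for some $i$. Contract $i$ has length $t_i(1-1/d)$, so the ratio is at most $d^{1+\delta}/(d-1)$. It remains to use $1/M\leq2e^{-2\gamma^2n}$ and to optimize over $d$.
\end{proof}

For $r=4$ the two bounds meet, and we obtain our main result.

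\begin{theorem}\label{thm:main}
Let $k\geq0$, let $\theta_k\leq H/n<\theta_{k+1}$, and put $\gamma=\theta_{k+1}-H/n$. If $e^{2\gamma^2n}>4k+2$, then
\[
2^{1+\theta_k}\ \leq\ \opt_4(n,H)\ \leq\ 2^{1+\theta_k+2e^{-2\gamma^2n}}.
\]
Consequently, $R_4(p)=2^{1+\theta_k}$ for every $p\in[\theta_k,\theta_{k+1})$.
\end{theorem}

\begin{proof}
The inequalities are Theorems~\ref{thm:lower} and~\ref{thm:upper} with $r=4$. For $H=\lceil pn\rceil$ we have $H\geq\theta_kn$, and $\gamma$ tends to $\theta_{k+1}-p>0$.
\end{proof}

\medskip\noindent{\bf Example.}
The table compares the limiting ratios for $r=4$, rounded to three decimals.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $p=0.35$ & $p=0.41$ & $p=0.44$\\
\hline\hline
upper bound of~\cite{AK} & 3.249 & 3.531 & 3.681\\
one repeated query & 2.828 & 2.828 & 2.828\\
optimal value (Theorem~\ref{thm:main}) & 2.520 & 2.639 & 2.692\\
lower bound of~\cite{AAK} & 2 & 2 & 2\\
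\hline
\end{tabular}
\end{center}

\section{Larger robustness}

For $r>4$, a robust schedule may change its growth factor within $[c_r,b_r]$. Theorem~\ref{thm:upper} does not use this freedom. We now use it to attain the lower bound in further cases.

\begin{theorem}\label{thm:general}
Let $4<r\leq\infty$ and $p\in[\theta_k,\theta_{k+1})$. Then $R_r(p)=L_k(r)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $k\leq1$, that is, $p<2/5$;
\item[(ii)] $k\geq2$, $r$ is finite, and $\log b_r/\log c_r\leq1+\frac{1}{60(2k+1)^2}$.
\end{enumerate}
\end{theorem}

For finite $r$, an {\em $r$-chain} is a two-sided sequence $(t_i)$ whose growth factors are non-increasing and lie in $[c_r,b_r]$. Index $i$ of a chain {\em $\rho$-covers} the times $T$ with $t_i\leq T\leq\rho(t_i-t_{i-1})$, and a chain $\rho$-covers a time if one of its indices does. We first reduce the problem to covering $2k+1$ times by two chains. The game needs finitely many candidates, so we make the chains periodic, at an arbitrarily small cost in robustness.

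\begin{lemma}\label{lem:periodic}
Let $4\leq r'<r<\infty$ and $k\geq1$. Suppose that for any set of at most $2k+1$ positive times there are two $r'$-chains that together $\rho$-cover it. Then $\limsup_n\opt_r(n,\lceil pn\rceil)\leq\rho$ for every $p<\theta_{k+1}$.
\end{lemma}

\begin{proof}
Write $c=c_{r'}$ and $b=b_{r'}$, and fix $b^+\in(b,b_r)$. Since $c_r<c<b_r$, the iterates $\xi_0=c$, $\xi_{i+1}=\varphi_r(\xi_i)$ increase to $b_r$. Fix $h$ with $\xi_h\geq b^+$, and let $\Gamma=\xi_0\xi_1\cdots\xi_h$. The intervals $[b^N,(b^+)^N]$, for integers $N\geq1$, cover some half-line $[Y,\infty)$ with $Y>1$. Set
\[
\Lambda=(\rho b\Gamma Y)^{2k+1}.
\]

Consider a nonempty finite set $Z$ that is $\rho$-covered by an $r'$-chain and satisfies $\max Z/\min Z\leq\Lambda^{2k/(2k+1)}$. Choose a covering index for each point, and let $i$ and $j$ be the smallest and the largest of these indices. Then $t_j\leq\max Z$ and $t_{i-1}\geq t_i/b\geq\min Z/(\rho b)$. Hence $t_j/t_{i-1}\leq\Lambda/(\Gamma Y)$, and there are $N\geq1$ and $y\in[b,b^+]$ with $(t_j/t_{i-1})\,\Gamma y^N=\Lambda$.

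Define a new two-sided sequence by keeping $t_{i-1},\ldots,t_j$ and repeating, in both directions, the block of growth factors
\[
\beta_i,\ldots,\beta_j,\quad\xi_0,\ldots,\xi_h,\quad\underbrace{y,\ldots,y}_{N}.
\]
All these factors lie in $[c_r,b_r]$. Each one is either at most its predecessor or the image of its predecessor under $\varphi_r$, including at the boundary between blocks. So~\eqref{eq:robust} holds. The product of a block is $\Lambda$. Therefore, for every $S\in Z$ and $l\in\Z$, the new sequence completes a contract of length at least $S\Lambda^l/\rho$ by time $S\Lambda^l$.

Now fix $M$, and use the cells~\eqref{eq:cells} with $\Lambda$ in place of $d$. Call a subset of $\Z_M$ good if a single $r$-robust schedule $\rho\Lambda^{1/M}$-serves all interruptions in its cells. Any nonempty set of at most $2k+1$ residues has a cyclic gap of length at least $M/(2k+1)$. It thus has integer representatives $s$ in an interval of length $2kM/(2k+1)$. By hypothesis, the times $\Lambda^{s/M}$ split into two sets, each $\rho$-covered by an $r'$-chain. The construction above applies to each nonempty one, and shows that the corresponding set of residues is good.

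Hence $\Z_M$ is $k$-divisible. By Theorem~\ref{thm:game}, $\opt_r(n,\lceil pn\rceil)\leq\rho\Lambda^{1/M}$ for all large $n$. Finally, let $M\to\infty$.
\end{proof}

The next lemma covers two times by one chain. The chain grows as fast as possible up to the first time, and may then slow down so as to finish a contract exactly at the second.

\begin{lemma}\label{lem:pair}
Let $4\leq r<\infty$ and $\rho\geq c_r$, and put $u=\rho/c_r$ and $d=\max\{c_r,\rho/(\rho-1)\}$. If $0<S\leq T$ and $d^j/u\leq T/S\leq d^ju$ for some integer $j\geq0$, then some $r$-chain $\rho$-covers both $S$ and $T$.
\end{lemma}

\begin{proof}
Write $b=b_r$. Since $\rho\geq c_r$, we have $d\leq b$. For $z\in[d,b]$ and $t_0>0$, consider the chain with $t_i=t_0b^i$ for $i\leq0$ and $t_i=t_0z^i$ for $i\geq0$. An index $i$ with growth factor $b$ covers $[t_i,ut_i]$. Moreover, every index $i$ covers $t_i$, because $\rho(1-1/z)\geq1$.

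If $T/S\geq b^j$, take $z=b$ and $t_0=S$. Then $T\in[t_j,ut_j]$. Otherwise $j\geq1$, and we take $z=\max\{d,(T/S)^{1/j}\}$ and $t_0=T/z^j$. Then $T=t_j$, and $S/t_0=\max\{d^jS/T,1\}\in[1,u]$, so index 0 covers $S$.
\end{proof}

\begin{lemma}\label{lem:three}
Let $4\leq r<\infty$. Any three positive times are $L_1(r)$-covered by two $r$-chains.
\end{lemma}

\begin{proof}
Let $\rho=L_1(r)$, and take $u$ and $d$ as in Lemma~\ref{lem:pair}. By~\eqref{eq:L},
\[
u^2=\max\Big\{\frac{c_r^2}{\rho},\frac{c_r}{\rho-1}\Big\}=\frac du,
\]
so $u=d^{1/3}$. Among the three times there are two, $S\leq T$, for which $\log_d(T/S)$ is within $1/3$ of an integer, necessarily non-negative. Lemma~\ref{lem:pair} covers these two by one chain. With $j=0$, it covers the third by another.
\end{proof}

For more than three times, we show that two exponential chains suffice unless the times are almost evenly spaced within a period. In that case only one pair is critical, and Lemma~\ref{lem:pair} takes care of it.

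\begin{lemma}\label{lem:near}
Let $k\geq2$ and $g=2k+1$. Suppose that $r$ is finite and $b_r=c_r^{1+\Delta}$, where $0<\Delta\leq1/(60g^2)$. Then any $g$ positive times are $c_r^{1+\theta_k}$-covered by two $r$-chains.
\end{lemma}

\begin{proof}
Write $c=c_r$, $\theta=\theta_k=\frac12-\frac1{2g}$ and $\rho=c^{1+\theta}$. We replace each time by its logarithm to base $c$, which we call a {\em point}, and we write $\tau_i=\log_ct_i$. In any chain, $\tau_{i+1}-\tau_i\in[1,1+\Delta]$. Index $i$ covers an interval that starts at $\tau_i$ and has length $\log_c(\rho(1-1/\beta_i))\in[\theta-\Delta,\theta]$.

For $P\in[1,1+\Delta]$, map each point $s$ to $2s/P$ modulo 1. Suppose that for some $P$ one of the $g$ cyclic gaps is at least $1/g+3\Delta$. Since $\frac P2(2\theta-3\Delta)\leq\theta-\Delta$, all points lie in $a+[0,\theta-\Delta]+\frac P2\Z$ for some $a$. They are then covered by the chains $\tau_i=a+iP$ and $\tau_i=a+P/2+iP$.

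We may thus assume that, for every $P$, all gaps are less than $1/g+3\Delta$. The gaps sum to 1, so any $h$ consecutive gaps sum to within $3g\Delta$ of $h/g$. Hence, for any two points $s,s'$, the number $2(s-s')/P$ is within $3g\Delta$ of a multiple of $1/g$. Since $6g\Delta<1/g$, continuity shows that this multiple is the same for all $P$. Comparing $P=1$ with $P=1+\Delta$ gives $2|s-s'|\Delta/(1+\Delta)\leq6g\Delta$, and so
\begin{equation}\label{eq:span}
|s-s'|\leq4g.
\end{equation}

Now take $P=1$. Number the points $s_0,\ldots,s_{2k}$ in cyclic order, starting after a gap of length at least $1/g$, and translate them so that $s_0=0$. Then $s_h\equiv y_h\pmod{1/2}$, where $0\leq y_h\leq\theta$ and $|y_h-\frac h{2g}|\leq2g\Delta$. In particular,
\begin{equation}\label{eq:margin}
y_0=0,\qquad y_{2k}\geq\theta-2g\Delta,\qquad\frac1{4g}\leq y_h\leq\theta-\frac1{4g}\quad(0<h<2k).
\end{equation}
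Let $A$ consist of the points with $s_h\equiv y_h\pmod1$, and let $B$ consist of the others. Note that $s_0\in A$. If one of these two sets omits $s_0$ or $s_{2k}$, then by~\eqref{eq:margin} it lies, modulo 1, in an interval of length $\theta-\Delta$. It is then covered by a chain of constant growth factor $c$. This settles $B$, and it settles $A$ unless $s_{2k}\in A$.

Suppose that $s_{2k}\in A$. Since $\rho\geq b_r$, Lemma~\ref{lem:pair} applies with $d=c$ and $u=c^\theta$, and gives a chain that covers $s_0$ and $s_{2k}$. We show that it covers all of $A$. Number its indices so that index 0 covers $s_0$. Then $\tau_0\in[-\theta,0]$, and
\[
|\tau_i-\tau_0-i|\leq5g\Delta\qquad\text{for }|i|\leq5g.
\]
If index $j$ covers $s_{2k}$, then $|j|\leq|\tau_j-\tau_0|\leq5g$ by~\eqref{eq:span}. Therefore
\[
-\tfrac12<\tau_0-5g\Delta\leq s_{2k}-j\leq\tau_0+\theta+5g\Delta<\tfrac12 .
\]
It follows that $s_{2k}-j=y_{2k}$, and then~\eqref{eq:margin} gives $\tau_0\geq-7g\Delta$. Thus $|\tau_i-i|\leq12g\Delta$ for $|i|\leq5g$. Every other point of $A$ has the form $i+y_h$, with $|i|\leq5g$ and $0<h<2k$. Since $13g\Delta<\frac1{4g}$, it lies in $[\tau_i,\tau_i+\theta-\Delta]$ by~\eqref{eq:margin}, and so it is covered.
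\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The lower bound is Theorem~\ref{thm:lower}. For $k=0$, the upper bound follows from Theorem~\ref{thm:upper}, because $F_r(\delta)\to c_r$ as $\delta$ decreases to 0.

Let $k\geq1$, let $r$ be finite, and take $r'\in(4,r)$. In case (i), Lemma~\ref{lem:three} gives the hypothesis of Lemma~\ref{lem:periodic} with $\rho=L_1(r')$. In case (ii), $r'$ satisfies the same condition as $r$, so Lemma~\ref{lem:near} gives that hypothesis with $\rho=c_{r'}^{1+\theta_k}\leq L_k(r')$. In both cases,
\[
\limsup_n\opt_r(n,\lceil pn\rceil)\leq L_k(r').
\]
The quantity in~\eqref{eq:L} is continuous in $c_r$, so we may let $r'\to r$. For $r=\infty$ and $k=1$, use $\opt_\infty\leq\opt_{r'}$ and let $r'\to\infty$.
\end{proof}

\medskip\noindent{\bf Example.}
Let $1/3\leq p<2/5$. For $r=4.5$ we have $c_r=1.5$ and $R_r(p)\approx1.918$, whereas the exponential schedules of Theorem~\ref{thm:upper} give $F_r(1/3)\approx2.163$. With no robustness requirement, $R_\infty(p)$ is the real root of $\rho^3=\rho^2+1$, about $1.466$, compared with $F_\infty(1/3)\approx2.117$.

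\section{Conclusion}

At optimal robustness, the limiting value of adaptive binary predictions is governed by odd cycles. A cycle of $2k+1$ interruptions becomes available to the adversary at error fraction $k/(2k+1)$, and additional errors cost nothing in the limit until the next cycle does. For larger robustness we proved the same for $p<2/5$, and on every later step when $r$ is close enough to 4.

We have not determined the limit for $p\geq2/5$ and general $r$. There, a set of interruptions may be hard to serve even though each of its pairs is easy, so cycles need not be the only obstruction. It would also be interesting to find the limiting ratio when all queries must be fixed in advance, and to apply Theorem~\ref{thm:game} to other online problems with erroneous advice.

\end{document}
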